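# Clustered Over-the-Air Aggregation with Finite Backhaul: For Fixed $K$, the Worst-Case Gap to the Cut-Set Bound Grows as $(K-1)\log M$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air computation lets one receiver add the updates of $M$ devices at a rate that is essentially independent of $M$. We show that this property can fail when several cluster heads receive the devices and forward over finite-capacity backhaul. We consider $M$ single-antenna devices, $K$ single-antenna heads that hold no data, fixed and known Gaussian channels, and no feedback to the devices. A root must recover the sum of the devices' vectors over a large prime field. As $M\to\infty$ with $K\ge2$ and $\log K=o(\log M)$, the largest gap between the cut-set bound and the computation capacity, over all gains and backhaul networks, is $(1+o(1))(K-1)\log M$ bits per channel use. Without the restriction on $\log K$, we determine the gap within an asymptotic factor of two. The worst-case gap in these networks is therefore $\Theta(N\log N)$ in the number $N$ of nodes, whereas delivering one message loses only $O(N)$. The converse holds for arbitrary block codes and uses an entropy inequality that turns many independent summands into one large dilation.

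## I. Introduction

Each round of federated learning requires the sum of many local updates. Over-the-air (OTA) computation obtains this sum from the superposition of radio signals, but a single receiver cannot serve a large network. Zheng, Liu, and Zhang [1] therefore propose a two-tier architecture: devices transmit to cluster heads, and a budgeted backhaul connects the heads. They analyze one analog protocol and choose the heads to reduce its aggregation error. Their design raises a basic question: *how fast can a given set of heads and backhaul links aggregate, under the best possible code?*

The natural candidate is the cut-set bound of the worst-connected device. With one head, lattice codes come within a constant of this bound for any number of devices [2], [3]. Zhan et al. [4] and Jeon et al. [5] obtained related approximations for classes of multi-hop Gaussian networks without broadcast, where each transmitted signal reaches one receiver. For delivering a single message, the cut-set bound is accurate to $O(N)$ bits in every $N$-node single-antenna Gaussian network [6], and a linear gap is unavoidable [7], [8]. The bound can also be loose when several destinations want a sum [9]. These results do not decide whether the number of devices must cost anything when there is one destination and several heads hear each device.

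We show that it must, and we find the worst-case cost. In the model of Section II, with relay-only heads and no feedback, we prove the following.

- **(a)** Some networks lose at least $(K-1)\big(\log(M/K)-O(\log\log M)\big)$ bits relative to the cut-set bound, under every code.
- **(b)** No network loses more than $(K-1)\log M+10K$ bits.
- **(c)** However large $K$ is, some networks lose at least $\frac{K-1}{2}\big(\log M-O(\log\log M)\big)$ bits. This gives a gap of order $N\log N$.

The converses (a) and (c) are the main contribution. In the networks that exhibit them, each device alone could deliver its entire vector within $10K$ bits of the cut-set rate, so the loss is caused by aggregation. These networks operate at very high signal-to-noise ratio. Their additive rate loss becomes a factor polynomial in $M$ in the aggregation error.

Our converse uses the entropy increment inequality of Kaimanovich and Vershik [10] and its differential-entropy form [11]. Bounds for sums of dilates go back to Bukh [12], and such tools were applied to interference channels in [13], [14]. Here we need the sharp constant, which comes from showing that $m$ summands absorb a dilation by nearly $\sqrt m$. The scheme for (b) adds a shaping step to quantize-and-map relaying [6], random linear network coding [15], and the linear coding idea of Körner and Marton [16].

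## II. System Model and Preliminaries

### A. Communication Model

There are devices $i=1,\dots,M$, heads $k=0,\dots,K-1$, and a root. Logarithms are to base two. In $n$ channel uses, device $i$ sends $X_i\in\mathbb C^n$ with $\|X_i\|^2\le n$, and head $k$ receives

$$Y_k=\sum_{i=1}^M h_{ki}X_i+Z_k .$$

The noises $Z_k\sim\mathcal{CN}(0,I_n)$ are independent. The gains are fixed and known to all nodes.

The backhaul is a finite directed graph containing the heads, the root, and possibly routers. It may be used in finitely many rounds, and link $e$ noiselessly carries at most $nb_e$ bits in total, where $b_e<\infty$. The devices receive nothing during aggregation. In contrast to [1], every head may hear every device, backhaul rates are finite, and heads only relay.

A *code* has a prime $p>M$, a length $\kappa$, and arbitrary encoding, relaying, and decoding maps. Device $i$ holds $W_i\in\mathbb F_p^\kappa$, and these inputs are independent and uniform. From its total observation $F$, the root estimates $S=\sum_iW_i$. The rate is $R=(\kappa\log p)/n$. The *computation capacity* $C$ is the supremum of rates achievable with vanishing error probability. As in [3], the designer chooses $p$.

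For a set $J$ of heads, let $b(J)$ be the minimum capacity of a backhaul cut separating $J$ from the root, with $b(\emptyset)=0$. Define

$$\Gamma=\min_i\min_J\Big\{b(J)+\log\Big(1+\sum_{k\notin J}|h_{ki}|^2\Big)\Big\}.$$

If all inputs except $W_i$ are revealed, recovering $S$ means recovering $W_i$. The cut-set bound [17] thus gives $C\le\Gamma$. We study

$$\Delta(K,M)=\sup(\Gamma-C),$$

where the supremum is over all gains and backhaul networks.

### B. Preliminaries on Rounding and Linear Codes

Let $\lfloor v\rceil$ round each real coordinate of $v$ to the nearest integer, with ties rounded upward. If $v\in\mathbb C^a$ and $\mathbb E\|v\|^2\le a\sigma^2$, then

$$H(\lfloor v\rceil)\le a\log\big(\pi e(1+\sigma)^2\big).\tag{1}$$

To see this, add independent noise uniform on the centered unit cube to $\lfloor v\rceil$ and apply the Gaussian maximum-entropy bound.

The next lemma is a standard use of linear codes [2], [16].

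**Lemma 1.** For any code, whatever its error probability, every rate below $I(S;F)/n$ is achievable with the same prime.

*Proof.* Use the code $t$ times. Choose a uniform random matrix $\Theta$ and independent uniform vectors $e_i$ over $\mathbb F_p$. A device with message $w_i$ supplies $\Theta w_i+e_i$ as its $t$ inputs. These inputs are independent, uniform, and independent of $\Theta$.

Their sum is the codeword $\Theta\sum_iw_i+\sum_ie_i$. The codeword of any other candidate sum is uniform and independent of the root's observations. Joint typicality decoding therefore succeeds as $t\to\infty$ at every rate below $I(S;F)/n$ [17]. Fix a good realization of $\Theta$ and the $e_i$. ∎

### C. Challenges in Aggregation through Several Heads

The following intuition is not used in the proofs. A head with limited backhaul can forward only some digits of its received signal. The lower digits of $M$ independent signals add up to an amplitude about $\sqrt M$ times larger, and carry into the digits above. A device can align its signal exactly with the quantizer of one head. At each other head, it can suppress carries by leaving about $\log M$ bits unused, as with the guard levels of layered lattice codes [18]. The difficulty is to show that no code, however long or nonlinear, avoids this expense.

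## III. Aggregation via Residue Shaping and Linear Backhaul Coding

We assume $\Gamma>0$, so that every device has a nonzero gain.

### A. Residue Shaping

Put $\delta=\log\big(13K(4M)^{K-1}\big)$.

**Lemma 2.** Each device $i$ has a finite nonempty alphabet $\mathcal X_i$ in the unit disc with two properties.

1. For each $k$, the residues $h_{ki}x-\lfloor h_{ki}x\rceil$, $x\in\mathcal X_i$, lie in a square of side $M^{-1/2}$.
2. For independent uniform $X,X'\in\mathcal X_i$ and every set $J$ of heads,

$$\Pr\big(\lfloor h_{ki}X\rceil=\lfloor h_{ki}X'\rceil\ \text{for all }k\notin J\big)\le\frac{2^\delta}{1+\sum_{k\notin J}|h_{ki}|^2}.$$

*Proof.* Let $h_*$ be a gain of largest modulus for this device. Consider the points $z/h_*$, where $z$ is a Gaussian integer whose real and imaginary parts have absolute value at most $|h_*|/\sqrt2$. There are at least $|h_*|^2/2$ such points. They lie in the unit disc and have residue zero at the strongest head.

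At each other head, divide the unit square of residues into $\lceil\sqrt M\rceil^2\le4M$ equal squares. This partitions the points into at most $(4M)^{K-1}$ classes. Let $\mathcal X_i$ be a largest class. Property 1 follows.

Suppose $h_{ki}\ne0$, and put $a=|h_*/h_{ki}|\ge1$. A given value of $\lfloor h_{ki}z/h_*\rceil$ confines $z$ to a square of side $a$, which contains at most $(\sqrt2a+1)^2\le6a^2$ Gaussian integers. Hence the probability $\pi_J$ in property 2 satisfies

$$\pi_J|h_{ki}|^2\le12(4M)^{K-1}\qquad(k\notin J).$$

Sum over $k\notin J$ and add $\pi_J\le1$. ∎

### B. Linear Coding on the Backhaul

Let the backhaul have $\nu$ nodes and $E$ links, and let each head hold a vector in $\mathbb F_p^{2n}$. Use $T>\nu$ rounds. In each round, link $e$ carries $\lfloor nb_e/(T\log p)\rfloor$ fresh uniformly random linear combinations of everything its tail holds. Finally, the root forms $\kappa$ uniformly random linear combinations of what it holds. This defines a random linear map $\Phi:(\mathbb F_p^{2n})^K\to\mathbb F_p^\kappa$.

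**Lemma 3.** If a fixed input $v$ is nonzero exactly at the heads in $J$, then

$$\Pr(\Phi(v)=0)\le p^{-\kappa}+2^Tp^{ET}\,2^{-n(1-\nu/T)b(J)}.$$

*Proof.* If the root holds a nonzero symbol, its output vanishes with probability $p^{-\kappa}$. Otherwise, the set of nodes holding a nonzero symbol always contains $J$ and never contains the root. This set never shrinks, so it is unchanged in at least $T-\nu$ rounds.

In such a round, all links leaving the set carry zero. Given the past, this has probability at most $p^E2^{-nb(J)/T}$. Take a union bound over the at most $2^T$ choices of $T-\nu$ rounds. ∎

Identify Gaussian-integer vectors with their real and imaginary parts modulo $p$, and define

$$\phi_i(x)=\Phi\big((\lfloor h_{ki}x\rceil)_k\big),\qquad x\in\mathcal X_i^n.$$

**Algorithm 1: Shaped OTA aggregation.**

1. Device $i$ sends a word $X_i\in\mathcal X_i^n$ with $\phi_i(X_i)=W_i$. If none exists, it sends a fixed word of $\mathcal X_i^n$.
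2. Head $k$ computes $\lfloor Y_k\rceil$ modulo $p$.
3. The backhaul delivers $\Phi((\lfloor Y_k\rceil)_k)$ to the root.
4. Steps 1–3 are repeated under the outer code of Lemma 1.

## IV. Performance Analysis and Fundamental Limits

### A. Achievable Rate

**Theorem 1.** Every network of Section II-A satisfies

$$C\ge R_0:=\Gamma-(K-1)\log M-10K.$$

Every rate below $R_0$ is achievable with any sufficiently large prime $p$.

*Proof.* We may assume $R_0>0$. Fix $p>M$ large enough that reduction modulo $p$ is injective on each set $\{\lfloor h_{ki}x\rceil:x\in\mathcal X_i\}$. Given a small $\epsilon>0$, choose $T>\nu$ with $\nu b(J)/T\le\epsilon$ for all $J$. Set

$$\kappa=\lfloor n(\Gamma-\delta-2\epsilon)/\log p\rfloor$$

and let $n\to\infty$.

Take independent uniform $X,X'\in\mathcal X_i^n$, and split according to the set $J$ of heads at which their rounded signals differ. Lemmas 2 and 3 give

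$$\Pr\big(\phi_i(X)=\phi_i(X')\big)\le p^{-\kappa}+2^{-n(\Gamma-\delta-\epsilon)+O(1)}=(1+o(1))p^{-\kappa}.$$

For fixed $\Phi$, this collision probability is at least $1/|\operatorname{im}\phi_i|$. The nonnegative variable $\sum_i(p^\kappa/|\operatorname{im}\phi_i|-1)$ therefore has mean $o(1)$. Fix $\Phi$ for which it is $o(1)$. All devices then find preimages with probability $1-o(1)$.

On that event, the root obtains $S+\Phi((E_k)_k)$, where

$$E_k=\lfloor Y_k\rceil-\sum_i\lfloor h_{ki}X_i\rceil=\Big\lfloor Z_k+\sum_i\big(h_{ki}X_i-\lfloor h_{ki}X_i\rceil\big)\Big\rceil.$$

The residues are independent across devices, and each entry has variance at most $1/(2M)$. So every entry inside the last rounding has variance at most $3/2$. After subtracting its rounded mean, its second moment is at most $2$. By (1), $H(E_k)\le6n$.

Fano's inequality now gives $H(S\mid F)\le6Kn+o(n)$. Thus

$$I(S;F)/n\ge\Gamma-\delta-6K-2\epsilon-o(1).$$

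Since $\delta+6K\le(K-1)\log M+10K$, Lemma 1 completes the proof. ∎

### B. Converse for All Codes

**Theorem 2.** Let $K,M\ge2$ and $\mu=\lceil\log M\rceil$. In the model of Section II-A,

$$\Delta(K,M)\ge(K-1)\Big(\log\frac MK-4\log\mu-13\Big),\tag{2}$$

$$\Delta(K,M)\ge\frac{K-1}{2}\big(\log M-5\log\mu-23\big).\tag{3}$$

Both bounds are witnessed by networks with positive real gains in which each head has one link, directly to the root.

The proof measures how much entropy a codebook gains when a dilated copy is added to it. Lemma 4 bounds this gain above in terms of the rate loss. Lemmas 5 and 6 use the backhaul constraints to bound it below.

**The network.** For (2), take $L=K\mu$ and $\beta=K(K-1)/2$. For (3), take $L=2$ and $\beta=K-1$. Put

$$\lambda=\Big\lfloor\sqrt{M/(3\mu L)}\Big\rfloor,\qquad s=2\mu\lambda,\qquad m=\lambda s+1.$$

If $\lambda<2$, then $M<12\mu L$ and the bound in question is negative. So assume $\lambda\ge2$. Then

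$$m\le3\mu\lambda^2,\qquad Lm\le M,\qquad \lambda^2\ge M/(7\mu L).\tag{4}$$

Let $Q=\lambda^\tau\ge2L$, where the integer $\tau$ will be chosen large in terms of $K$ and $M$ only. Form clusters $c=1,\dots,L$ of $m$ devices each. A device in cluster $c$ has gain

$$Q^{K-k}c^{\,k}$$

to head $k$. Each head has a link of capacity $r=2\log Q$ to the root. The remaining $M-Lm$ devices have the gains of cluster 1.

If $k$ is the first head outside $J$, then $b(J)\ge kr$ and the wireless term in $\Gamma$ is at least $(K-k)r$. Taking all heads in $J$ gives exactly $Kr$. Hence $\Gamma=Kr$.

**Conventions.** Consider a code with small error probability. Fix the inputs of the $M-Lm$ remaining devices at values that do not increase this probability. Their signals become known constants, so we discard them.

By Fano's inequality, $H(S\mid F)\le n\epsilon$, where $\epsilon\le1$ tends to zero with the error probability. Define

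$$g=Kr-I(S;F)/n\ge0,\qquad\text{so that}\qquad Kr-g\le R\le Kr-g+\epsilon.$$

It suffices to prove the lower bounds (2) and (3) for $g$. We may assume $g\le K\log M$.

Throughout this subsection, constants in $O(n)$ depend only on $K$ and $M$. They do not depend on $Q$, $n$, $p$, or the code. In particular, $nR=nKr+O(n)$.

For a nonempty set $\mathcal I$ of devices, let $S_{\mathcal I}=\sum_{i\in\mathcal I}W_i$. Let $Y_k^{\mathcal I}$ be $Y_k$ with all other devices' signals removed. The other inputs are independent of $S$, so conditioning on them does not decrease $I(S;F)$. Heads $0,\dots,k-1$ send at most $nkr$ bits. Consequently,

$$I\big(S_{\mathcal I};Y_k^{\mathcal I},\dots,Y_{K-1}^{\mathcal I}\big)\ge n\big((K-k)r-g\big).\tag{5}$$

**Step 1: A large cluster makes dilation cheap.** Write $x_i=Q^KX_i$. With fresh independent noises $N_i\sim\mathcal{CN}(0,I_n)$, define

$$\xi_i=(x_i+N_i,\;W_i)\in\mathbb C^n\times\mathbb F_p^\kappa.$$

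Let $h(\cdot)$ denote entropy relative to Lebesgue measure times counting measure on this group. Every $\xi_i$ has entropy $h_0=nR+n\log(\pi e)$. All the variables whose entropies appear in this step are finite Gaussian mixtures, so these entropies are finite. For independent $A$ and $B$, translation invariance gives

$$h(A+B)-h(A)=I(B;A+B)\ge0.\tag{6}$$

For independent copies $\xi,\xi'$ of $\xi_i$ and a positive integer $a$, put

$$D_i(a)=h(\xi+a\xi')-h_0=I(\xi';\xi+a\xi').$$

Finally, let $\gamma=g+2\log m+2$.

**Lemma 4.** Each cluster contains a device $i$ such that

$$D_i(Q)\le\tau n\gamma(1+1/\mu),\qquad D_i(a)\le4an\gamma\quad\text{for all }a\ge1.$$

*Proof.* Let $\mathcal I$ be cluster $c$. A set used as a subscript denotes summation over that set. We have $Y_k^{\mathcal I}=(c/Q)^kx_{\mathcal I}+Z_k$ and $\sum_k(c/Q)^{2k}\le2$. These observations are therefore jointly a degraded version of $Y=x_{\mathcal I}+Z/\sqrt2$, where $Z\sim\mathcal{CN}(0,I_n)$.

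By (5), $I(S_{\mathcal I};Y)\ge n(Kr-g)$. Independence bounds the total variance of $x_{\mathcal I}$ by $nmQ^{2K}$. Hence

$$\begin{aligned}
h(\xi_{\mathcal I})-h_0&=I(x_{\mathcal I};x_{\mathcal I}+\sqrt m Z\mid S_{\mathcal I})+n\log m\\
&\le I(x_{\mathcal I};Y)-I(S_{\mathcal I};Y)+n\log m\\
&\le n\big[\log(1+2mQ^{2K})-Kr+g+\log m\big]\le n\gamma.
\end{aligned}\tag{7}$$

Let $\alpha_j$ be the average of $I(\xi_i;\xi_i+\xi_{\mathcal J})$ over $i\in\mathcal I$ and $j$-element sets $\mathcal J\subseteq\mathcal I\setminus\{i\}$. By data processing, $\alpha_j$ is nonincreasing. By (6), the sum $\sum_{j=1}^{m-1}\alpha_j$ telescopes to the left side of (7). Thus $\alpha_s\le n\gamma/s$.

Averaging over partitions, we find a device $i$ and a partition of $\mathcal J=\mathcal I\setminus\{i\}$ into $s$-element sets $\mathcal J_1,\dots,\mathcal J_\lambda$ with

$$\sum_{t=1}^{\lambda}I(\xi_i;\xi_i+\xi_{\mathcal J_t})\le\lambda n\gamma/s.\tag{8}$$

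Take fresh independent copies $\xi,\xi'$ of $\xi_i$. The key identity is

$$\lambda\xi'+\xi_{\mathcal J}=\sum_{t=1}^{\lambda}(\xi'+\xi_{\mathcal J_t}).$$

The summands are conditionally independent given $\xi'$. So $I(\xi';\lambda\xi'+\xi_{\mathcal J})$ is at most the left side of (8). Also, $I(\xi;\xi+\lambda\xi'+\xi_{\mathcal J})$ is at most the smallest term in (8). Using (6) and (7),

$$\begin{aligned}
h(\xi+\lambda\xi')&\le h(\xi+\lambda\xi'+\xi_{\mathcal J})\\
&\le h(\xi_{\mathcal J})+(\lambda+1)n\gamma/s\le h_0+n\gamma(1+1/\mu).
\end{aligned}$$

Thus $D_i(\lambda)\le n\gamma(1+1/\mu)$. Using the smallest term in (8) twice gives the same bound for $D_i(1)$.

With a third independent copy $\xi''$, (6) and data processing give

$$h(\xi+ab\xi'')\le h(\xi+a\xi')+I\big(\xi'';\xi+a(\xi'+b\xi'')\big)\le h_0+D_i(a)+D_i(b).$$

So $D_i(ab)\le D_i(a)+D_i(b)$, which proves the bound for $Q=\lambda^\tau$.

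Finally, a sum of $a$ independent copies of $\xi$ has entropy at most $h_0+(a-1)D_i(1)$. Adding $\xi'$ to each copy, as in the key identity, increases the entropy by at most $aD_i(1)$. Hence $D_i(a)\le(2a-1)D_i(1)\le4an\gamma$. ∎

From now on we keep one such device from each cluster and index it by $c$. Write $\xi_c=(z_c,W_c)$.

**Step 2: The backhaul forces a digit structure.** For discrete $B$, write $A\Rightarrow B$ if $H(B\mid A)=O(n)$. Such relations can be chained a number of times depending only on $K$ and $M$. By (1), $A\Rightarrow\lfloor v\rceil$ whenever $v$ has $O(n)$ entries and some function of $A$ estimates $v$ with total mean-square error $O(n)$.

For $0\le j\le K+L$, $0\le k\le K$, and $0\le u<L$, define

$$V_{j,k}=\Big\lfloor Q^{-k}\sum_{c=1}^Lc^jz_c\Big\rceil,\qquad P_k=\big(\lfloor Q^{-k}z_c\rceil\big)_{c=1}^L,\qquad S_u=\sum_{c=1}^Lc^uW_c,$$

$$A_u=(V_{k+u,k})_{k=0}^{K-1},\qquad B_u=(V_{k+u,k+1})_{k=0}^{K-1}.$$

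Thus $A_0$ approximates what the heads receive from the retained devices, and $B_0$ omits the last base-$Q$ digit of each signal. From (1) we obtain

$$H(V_{j,k}),\ H(\lfloor Q^{-k}z_c\rceil)\le n(K-k)r+O(n),\tag{9}$$

$$H(V_{j,k}\mid V_{j,k+1})\le nr+O(n)\quad(k<K).\tag{10}$$

Also $P_k\Rightarrow V_{j,k'}$ whenever $k'\ge k$.

**Lemma 5.** The following hold.

1. $H(S_0\mid P_{K-1})\le n(K-1)r+O(n)$, and $\lfloor z_c\rceil\Rightarrow W_c$ for every $c$.
2. $(S_0,P_{k+1})\Rightarrow V_{k,k}$ for $0\le k<K$.
3. $A_u\Rightarrow S_u$ and $(S_u,B_u)\Rightarrow A_u$ for $0\le u<L$.

*Proof.* Let $\mathcal I$ be the set of retained devices. For fixed $k$, stack $Y_k^{\mathcal I},\dots,Y_{K-1}^{\mathcal I}$ into $\mathbf Y$, their channel noises into $\mathbf Z$, and $V_{k,k},\dots,V_{K-1,K-1}$ into $\mathbf V$. Since $\mathbb E\|\mathbf Y-\mathbf V\|^2=O(n)$,

$$I(S_0;\mathbf Y\mid\mathbf V)\le h(\mathbf Y-\mathbf V)-h(\mathbf Z)=O(n).$$

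Therefore (5) gives

$$I(S_0;V_{k,k},\dots,V_{K-1,K-1})\ge n(K-k)r-O(n).\tag{11}$$

Recall that $H(S_0)=nKr+O(n)$. The case $k=K-1$ gives the first claim of part 1. The case $k=0$ gives $A_0\Rightarrow S_0$, and hence $P_0\Rightarrow S_0$. Conditioning on all $\xi_{c'}$ with $c'\ne c$, which are independent of $\xi_c$, yields $\lfloor z_c\rceil\Rightarrow W_c$.

Next, let $G_k$ consist of $V_{k,k+1}$ and all $V_{k',k'}$ with $k<k'<K$. Then $P_{k+1}\Rightarrow G_k$. Since $S_0$ is independent of $\xi_2,\dots,\xi_L$, (9) gives

$$I(S_0;G_k)\le I(S_0;P_{k+1}\mid\xi_2,\dots,\xi_L)+O(n)\le n(K-k-1)r+O(n).$$

With (11), this shows $I(S_0;V_{k,k}\mid G_k)\ge nr-O(n)$. Comparing with (10), we obtain

$$(S_0,G_k)\Rightarrow V_{k,k}.$$

This proves part 2. Applying it for $k=K-1,\dots,0$ in turn gives $(S_0,B_0)\Rightarrow A_0$. So part 3 holds for $u=0$.

To pass to general $u$, we show that multiplying one $\xi_c$ by $a=c^u$ changes the relevant entropies by $O(n)$. Let $\varphi$ be a continuous homomorphism from $\mathbb C^n\times\mathbb F_p^\kappa$ to a product of $\mathbb C^{O(n)}$ and a finite group, with rounding applied to the complex part. Let $\Xi$ be a square-integrable variable in that product, independent of $\xi_c$ and of a fresh copy $\xi'_c$. Put

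$$\Omega=\lfloor\Xi+\varphi(\xi_c+a\xi'_c)\rceil.$$

A known translation changes the entropy of a rounded vector by $O(n)$. Conditioning on $\xi'_c$, and then instead on $\xi_c$, therefore gives

$$\begin{aligned}
H(\Omega)&=H(\lfloor\Xi+\varphi(\xi_c)\rceil)+I(\xi'_c;\Omega)+O(n)\\
&=H(\lfloor\Xi+\varphi(a\xi_c)\rceil)+I(\xi_c;\Omega)+O(n).
\end{aligned}$$

The first mutual information is at most $D_c(a)$. The second is at most $h(\xi_c+a\xi'_c)-h(a\xi'_c)$. Since $p>L$, multiplication by $a$ permutes $\mathbb F_p^\kappa$, so $h(a\xi'_c)=h_0+2n\log a\ge h_0$. Both mutual informations are thus at most $D_c(a)$, which is $O(n)$ by Lemma 4.

Apply this replacement for $c=1,\dots,L$ in turn, with $\Xi$ the contribution of the other retained devices. Each of

$$H(A_u),\quad H(A_u,S_u),\quad H(B_u,S_u),\quad H(A_u,B_u,S_u)$$

then differs by $O(n)$ from its value at $u=0$. Taking differences proves part 3. ∎

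**Step 3: Dilation cannot be cheap in every cluster.** Take independent copies $\xi'_c$ of the $\xi_c$, and mark quantities built from them with a prime. Lemma 5 applies to both families. Put

$$\eta_c=\xi_c+Q\xi'_c,\qquad \eta=(\eta_1,\dots,\eta_L).$$

**Lemma 6.** For either choice of $(L,\beta)$,

$$\frac1L\sum_{c=1}^LD_c(Q)\ge nr\Big(K+1-\frac\beta L\Big)-O(n).$$

*Proof.* The tuple $\eta$ reveals every $z_c+Qz'_c$ and every $W_c+QW'_c$. Hence, for $k<K$,

$$(\eta,V'_{j,k})\Rightarrow V_{j,k+1},\qquad(\eta,V_{j,k+1})\Rightarrow V'_{j,k},\qquad(\eta,S'_u)\Rightarrow S_u.\tag{12}$$

The same two-way relation holds between $P'_k$ and $P_{k+1}$. We first show that

$$H(P'_0\mid\eta)\le\beta nr+O(n).\tag{13}$$

*The case $\beta=K(K-1)/2$.* Start from $(\eta,A'_u)$, where $u\le L-2$. Part 3 of Lemma 5 gives $S'_u$. Relations (12) then give $S_u$ and $B_u$, and part 3 gives $A_u$.

The variable $V_{K+u,K}$ has entropy $O(n)$ by (9). We therefore have $V_{k+u,k}$ for all $k=1,\dots,K$. By (12), these give $V'_{k+u,k-1}$ for $k=1,\dots,K$, which are exactly the entries of $A'_{u+1}$. Thus

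$$(\eta,A'_u)\Rightarrow A'_{u+1}.$$

By induction, $(\eta,A'_0)\Rightarrow(V'_{0,0},\dots,V'_{L-1,0})$. The Vandermonde matrix $(c^u)$ is invertible, and its inverse depends only on $L$. Hence $(\eta,A'_0)\Rightarrow P'_0$. Finally, by (12) and (9),

$$H(A'_0\mid\eta)\le H(B_0)+O(n)\le nr\sum_{k=0}^{K-1}(K-k-1)+O(n).$$

This proves (13) in the first case.

*The case $L=2$, $\beta=K-1$.* Start from $(\eta,S'_0)$, which gives $S_0$. Since $H(P_K)=O(n)$, we have $\eta\Rightarrow P'_{K-1}$.

Suppose we have obtained $P'_{k+1}$, where $0\le k\le K-2$. We then also have $P_{k+2}$. Part 2 of Lemma 5, applied to both families, gives $V'_{k,k}$ and $V_{k+1,k+1}$. The latter gives $V'_{k+1,k}$ by (12). The coefficient vectors $(1,2^k)$ and $(1,2^{k+1})$ are linearly independent, so $(V'_{k,k},V'_{k+1,k})\Rightarrow P'_k$.

Thus $(\eta,S'_0)\Rightarrow P'_0$. Part 1 of Lemma 5 gives $H(S'_0\mid\eta)\le n(K-1)r+O(n)$, which proves (13) in this case too.

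In both cases, independence across clusters and $\lfloor z'_c\rceil\Rightarrow W'_c$ turn (13) into

$$\sum_cH(W'_c\mid\eta_c)\le\beta nr+O(n).$$

Given $W'_c$, observing $\eta_c$ is equivalent to observing $(W_c,N_c+QN'_c)$. The chain rule therefore gives

$$D_c(Q)=I(\xi'_c;\eta_c)=nR-H(W'_c\mid\eta_c)+n\log(1+Q^2).$$

Average over $c$, and use $nR=nKr+O(n)$ and $\log(1+Q^2)\ge r$. ∎

*Proof of Theorem 2.* Put $\Lambda=2\log\lambda\le\mu$, so that $r=\tau\Lambda$. Combine Lemmas 4 and 6 and divide by $n\tau$. The implied constant does not depend on $\tau$. We may therefore fix $\tau$, in terms of $K$ and $M$ only, so that

$$\gamma(1+1/\mu)\ge(K+1-\beta/L)\Lambda-1.$$

The right side is at most $(K+1)\mu$, so dividing it by $1+1/\mu$ reduces it by at most $K+1$. Substituting $\gamma=g+2\log m+2$ and using (4), we get

$$\begin{aligned}
g&\ge(K-1-\beta/L)\Lambda-2\log(3\mu)-K-4\\
&\ge(K-1-\beta/L)\Lambda-(K-1)(2\log\mu+9.2).
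\end{aligned}$$

For the first choice of $(L,\beta)$, we have $\beta\Lambda/L\le(K-1)/2$ and $\Lambda\ge\log(M/K)-2\log\mu-\log7$. This gives (2).

For the second choice, the coefficient of $\Lambda$ is $(K-1)/2$, and $\Lambda\ge\log M-\log\mu-\log14$. This gives (3). ∎

## V. Consequences for Network Size and Gradient Error

**Impact of the numbers of heads and devices.** The two theorems determine the worst-case loss.

**Corollary 1.** As $M\to\infty$, uniformly in $K\ge2$,

$$\tfrac12-o(1)\le\frac{\Delta(K,M)}{(K-1)\log M}\le1+o(1).$$

The ratio tends to $1$ if $\log K=o(\log M)$. Among networks of Section II-A with $N$ nodes in total, the supremum of $\Gamma-C$ lies between $(\frac12-o(1))N\log N$ and $(1+o(1))N\log N$.

*Proof.* The first two claims and the last upper bound follow from Theorems 1 and 2. For the last lower bound, use (3) with $M=\lceil N/\log N\rceil$ and $K=N-M-1$. ∎

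**Aggregation error.** The convergence bound in [1] depends on the channel through the mean-square error of the aggregated gradient. Suppose the devices hold arbitrary vectors in $[0,1]^d$ and the root estimates their average. Let $\zeta^2$ be the worst-case mean-square error per entry. Shared randomness is allowed.

**Corollary 2.** Fix $\rho>0$ and a network of Section II-A. Every scheme with at most $\rho d$ channel uses has

$$\zeta^2\ge\frac{2^{-2\rho C}}{2\pi eM^2}.$$

For all sufficiently large $d$, some such scheme has $\zeta^2\le5M^2\,2^{-2\rho R_0}$.

*Proof.* For the lower bound, give device $i$ the vector $W_i/p$, with $W_i$ uniform on $\{0,\dots,p-1\}^d$. Fix the shared randomness so that the average error is at most $\zeta^2$. The root then estimates the integer sum of the $W_i$ with mean-square error at most $(Mp\zeta)^2$ per entry. Lemma 1 and the real version of (1) give

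$$\rho dC\ge I(S;F)\ge d\log p-\frac d2\log\big(2\pi e(1+Mp\zeta)^2\big).$$

Let $p\to\infty$.

For the upper bound, put $a=\lfloor2^{\rho R_0}/(2M)\rfloor$. If $a\le1$, the constant estimate $1/2$ suffices. Otherwise, quantize each entry to $a$ levels, with error at most $1/(2a)\le2M2^{-\rho R_0}$.

Pack the indices into field symbols in base $Ma$, so that adding $M$ symbols produces no carry or wraparound. Since $\log(Ma)\le\rho R_0-1$, the required rate is below $R_0$ for large $p$ and $d$. Shared uniform masks make the inputs uniform, and the root subtracts their sum. By Theorem 1, decoding fails with vanishing probability. Clipping the estimate to $[0,1]^d$ makes the contribution of this event vanish as well. ∎

For fixed $K\ge2$ and $\rho$, the networks that witness (2) therefore force

$$\zeta^2\ge2^{-2\rho\Gamma}\,M^{\,2\rho(K-1)-2-o(1)}$$

as $M\to\infty$. This bound applies to one aggregation round, and covers both analog and digital schemes.

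## VI. Conclusions

We determined the leading worst-case cost of aggregating many devices through backhaul-limited heads, for relay-only heads, known channels, and no feedback. When $\log K=o(\log M)$, every head after the first can add $(1-o(1))\log M$ bits to the gap from the cut-set bound, and residue shaping shows that it adds no more to first order. Sums can consequently lose order $N\log N$ bits, although single messages lose only $O(N)$.

When $K$ grows as a positive power of $M$ or faster, our bounds on the leading constant differ by a factor of at most two. We also leave open whether the loss persists with feedback to the devices, or when the heads contribute data themselves.

## References

[1] W. W. Zheng, H. Liu, and Y.-J. A. Zhang, "Wireless decentralized federated learning via device clustering and inter-cluster link enhancement," arXiv:2607.08797, 2026.

[2] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

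[3] B. Nazer and M. Gastpar, "Compute-and-forward: Harnessing interference through structured codes," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] J. Zhan, S. Y. Park, M. Gastpar, and A. Sahai, "Linear function computation in networks: Duality and constant gap results," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[5] S.-W. Jeon, C.-Y. Wang, and M. Gastpar, "Computation over Gaussian networks with orthogonal components," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[6] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[7] T. A. Courtade and A. Özgür, "Approximate capacity of Gaussian relay networks: Is a sublinear gap to the cut-set bound plausible?" in *Proc. IEEE ISIT*, 2015.

[8] X. Wu and A. Özgür, "Cut-set bound is loose for Gaussian relay networks," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

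[9] C. Suh, N. Goela, and M. Gastpar, "Computation in multicast networks: Function alignment and converse theorems," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[10] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, vol. 11, 1983.

[11] I. Kontoyiannis and M. Madiman, "Sumset and inverse sumset inequalities for differential entropy and mutual information," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[12] B. Bukh, "Sums of dilates," *Combin. Probab. Comput.*, vol. 17, 2008.

[13] R. H. Etkin and E. Ordentlich, "The degrees-of-freedom of the K-user Gaussian interference channel is discontinuous at rational channel coefficients," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[14] Y. Wu, S. Shamai, and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[15] T. Ho et al., "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

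[16] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[17] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[18] G. Bresler, A. Parekh, and D. N. C. Tse, "The approximate capacity of the many-to-one and one-to-many Gaussian interference channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.
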